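# Delay Laws for Static, Dynamic and Queue-Aware Clustering in Network MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the optimal delay in clustered downlink network MIMO, jointly in the number of cells $B$ and the gap $\delta$ between the per-user arrival rate and capacity. The network is a regular planar layout with Rayleigh fading, zero-forcing in clusters of bounded size, and a full-load budget for inter-cluster interference. Under per-slot power constraints, static clustering forces delay $\Omega(1/\delta)$. Dynamic clustering that ignores the queues, combined with queue-aware power control, has optimal delay $\Theta(\delta^{-1/2}+1/(B\delta))$. The further gain from *queue-aware* clustering depends on how the best cluster shapes tile the plane. For *rigid* geometries it is only a constant factor. A single rate-changing *retiling move* lowers the exponent, and *flexible* geometries have optimal delay $\Theta(\log(1/\delta)+1/(B\delta))$. Both extremes occur with clusters of three cells. The gap between the square-root and logarithmic laws persists under average power constraints. The sharp upper bounds are attained by a sum of per-block potential functions, with block size bounded independently of $B$. We also find, up to a logarithmic factor, how rarely the clustering pattern may be changed.

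## I. Introduction

In network MIMO, base stations (BS) serve their mobile stations (MS) jointly. Backhaul limits confine this cooperation to small clusters, which may be fixed [2] or may change over time [3]. Cui, Huang and Lau [1] proposed that the clustering pattern should follow the queue state information (QSI) on a slow timescale, while powers follow the channel state information (CSI) on a fast one. They approximated the resulting Markov decision problem by per-cluster potentials and reported lower delay in simulations. They did not bound the delay of their scheme or the optimal delay. How much delay dynamic clustering can save, and how much more queue awareness adds, was left open.

The general theory of delay does not settle this. MaxWeight scheduling [4] is asymptotically optimal under resource pooling when the number of queues is fixed and $\delta\to0$ [5]. For polyhedral capacity regions its error is $O(\log(1/\delta))$, with a constant that depends on the network [6]. Under average power constraints, Berry and Gallager [7] found a square-root tradeoff between power and delay. Neely [8] extended it to a fixed number of users, up to a logarithm, and obtained logarithmic delay for piecewise linear power functions. Tsitsiklis and Xu [9] obtained logarithmic delay in large systems, using a central server that can reach every queue. Clustered cooperation raises three further difficulties.

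- **Pooling is local.** Service can be moved only between nearby users, while backlog fluctuates on every spatial scale.
- **Moving service costs throughput.** A change of power allocation loses sum rate to second order. Near capacity this loss determines the delay.
- **Patterns are tilings.** Changing one cluster forces changes in its neighbours, so the rate changes available from clustering depend on the geometry.

This paper gives bounds whose constants are independent of both $B$ and $\delta$. Table I lists the main ones.

**Table I. Optimal delay under per-slot power constraints**

| Control | Optimal delay |
|---|---|
| Clustering and power both ignore the queues | $\Theta(1/\delta)$ |
| Static clustering, any power control | $\Omega(1/\delta)$ |
| Queue-blind dynamic clustering, any power control | $\Theta(\delta^{-1/2}+1/(B\delta))$ |
| Queue-aware clustering, rigid geometry | $\Theta(\delta^{-1/2}+1/(B\delta))$ |
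| Queue-aware clustering, flexible geometry | $\Theta(\log(1/\delta)+1/(B\delta))$ |

Several tools are borrowed. Balancing over a hierarchy of regions appears in the work of Kanoria [10] and of Bansal and Feldheim [11]. Keeping queues away from zero is the mechanism of [7], [8]. The drift estimate uses the Bregman argument of regularized online learning [12], and one construction uses Thurston's height functions [13].

As in [1], BSC stands for base station controller and CM for cluster manager.

## II. System Models

### A. System Topology

The cells form the torus $\mathcal B=\mathbb Z_n^2$, with $B=n^2$. In the *square layout* the neighbours of cell $i$ are $i\pm(1,0)$ and $i\pm(0,1)$. The *hexagonal layout* adds $i\pm(1,1)$. Distances are Euclidean in the layout, with neighbours at distance 1. Each cell has one BS with $N_t\ge1$ antennas and one single-antenna MS.

A *cluster* $\omega$ is a connected set of at most $N_B$ cells. A *shape* is a cluster up to translation. A *pattern* $C$ is a partition of $\mathcal B$ into clusters.

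### B. Physical Layer Model

**Assumption 1.** The channels $\mathbf h_{i,b}(t)\sim\mathcal{CN}(0,\sigma(|i-b|)\mathbf I)$ from BS $b$ to MS $i$ are independent over $i,b,t$. The path gain $\sigma$ is positive up to distance $N_B-1$ and has finite range.

Cluster $\omega$ precodes with the pseudo-inverse of its channel matrix $\mathbf H_\omega$. Let $\mathbf w_i$ be the column for MS $i$, and $\mathbf w_{i,b}$ its part at BS $b$. For received powers $p_i\ge0$, the transmit powers and rates are

$$P_b=\sum_{i\in\omega}\|\mathbf w_{i,b}\|^2p_i,\qquad R_i=\log\Big(1+\frac{p_i}{1+I_i}\Big),\qquad I_i=\bar P\sum_{b\notin\omega}\|\mathbf h_{i,b}\|^2. \tag{1}$$

We consider two power constraints, each imposed on every BS:

- **(P)** $P_b(t)\le\bar P$ in every slot.
- **(A)** $\limsup_t t^{-1}\sum_{s<t}\mathbb EP_b(s)\le\bar P$.

In (1) each CM budgets for fully loaded outside BSs. Under (P), $I_i$ bounds the interference term of [1], whatever the other clusters do.

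### C. Bursty Source Model

**Assumption 2.** The arrivals $A_i(t)$ are independent Poisson variables of mean $\lambda$, independent of the channels.

Buffers are infinite and start empty, and $Q_i(t+1)=[Q_i(t)-R_i(t)]^++A_i(t)$.

### D. Clustering Pattern Selection and Power Control Policy

**Definition 1 (Policy Classes).** A policy chooses $C(t)$ from the past of the whole network and an independent random seed, before the channels of slot $t$ are seen. The powers may also depend on all current channels. The class of all such policies is called *queue-aware*. A policy is

- *queue-blind* if its pattern sequence is independent of the arrivals;
- *static* if its pattern never changes;
- *CSI-only* if its rate process is independent of the arrivals;
- *$T$-slow* if its pattern changes only at multiples of $T$.

Queue-blind and static policies may still use global QSI for power control.

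## III. Problem Formulation

### A. Optimal Shapes and Capacity

Put $\gamma=0$ under (P), and let $\gamma>0$ be a power price under (A). The *reference allocation* $p^0$ maximizes $\sum_{i\in\omega}R_i-\gamma\sum_{b\in\omega}P_b$ in each slot, subject to (P) when that constraint is in force. Define

$$\mu^\omega_i=\mathbb ER_i^0,\qquad \Phi_\omega=\sum_{i\in\omega}\mu_i^\omega-\gamma\sum_{b\in\omega}(\mathbb EP_b^0-\bar P),\qquad \lambda^*=\max_\omega\frac{\Phi_\omega}{|\omega|},$$

with $\mu^\omega=0$ outside $\omega$. Shapes that attain $\lambda^*$ are *optimal*.

**Assumption 3.** Optimal shapes tile the plane periodically, with some tile larger than one cell. Under (A), $\gamma$ is such that every optimal shape has $\sum_b\mathbb EP_b^0=|\omega|\bar P$.

Then $\lambda^*$ is the per-user capacity. Theorem 4 verifies the assumption in concrete cases.

### B. Delay Optimal Problem Formulation

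**Problem 1.** For $\lambda=\lambda^*-\delta$, minimize the average delay

$$D=\limsup_{t\to\infty}\frac1{\lambda Bt}\sum_{s<t}\sum_i\mathbb EQ_i(s).$$

The infima over the classes in Definition 1 are $D_{\rm aware}$, $D_{\rm blind}$, $D_{\rm static}$, $D_{\rm csi}$ and $D_T$.

Throughout, $0<\delta\le\delta_0$. The side $n$ is a multiple of a fixed large integer $M$, which is a period of the finitely many periodic tilings used. The constants $\delta_0,M,c,K$, and those implied by $\lesssim$ and $\asymp$, depend only on the layout, $N_B$, $N_t$, $\sigma$ and $\bar P$. The values of $c$ and $K$ may change between lines.

### C. Cluster Geometry and Lower Bounds

Let $*$ denote convolution on $\mathbb Z^2$.

**Definition 2 (Rigid Geometry).** The geometry is *balanced* if $\mu^\omega=\lambda^*\mathbf 1_\omega$ for all optimal $\omega$. It is *rigid* if $\mathbf 1_\omega*\mu^{\omega'}=\mu^\omega*\mathbf 1_{\omega'}$ for all optimal $\omega,\omega'$.

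A balanced geometry is rigid. So is a geometry with only one optimal shape.

**Definition 3 (Moves and Flexible Geometry).** A *brick* is a finite set whose translates along a sublattice partition $\mathbb Z^2$. A *move* is the difference between the mean rate vectors of two tilings of a brick by optimal shapes. The geometry is *flexible* if, for some $\ell\ge1$, both $\mathbf 1_{(0,0)}-\mathbf 1_{(\ell,0)}$ and $\mathbf 1_{(0,0)}-\mathbf 1_{(0,\ell)}$ are finite linear combinations of translates of moves.

**Lemma 1 (Lower Bounds).** Under either power constraint:

(a) Every policy has $D\gtrsim\log(1/\delta)$.

(b) Every queue-blind policy has $D\gtrsim\delta^{-1/2}$. In a rigid geometry, so does every policy.

Under (P), in addition:

(c) Every policy has $D\gtrsim1/(B\delta)$. Static and CSI-only policies have $D\gtrsim1/\delta$. Every $T$-slow policy has $D\gtrsim\min(\sqrt T,1/\delta)$.

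*Proof:* See Appendix A.

## IV. General Low Complexity Solution

### A. Per-Cycle Queue Dynamics

We group slots into *cycles*. At the start of a cycle the BSC chooses a vector $u$ of changes to the mean service. In a suitable unit of backlog, every cycle that we use obeys

$$Q'=\max(Q,Y)+\xi-\varepsilon\mathbf 1-u+Z. \tag{2}$$

Here $\varepsilon$ is the slack, $Z\ge0$ is the mean throughput lost to control, and the maximum is coordinatewise. Conditionally on the past and the control, the noise $\xi$ has mean zero and

$$\mathbb Ee^{y\cdot\xi}\le e^{K\|y\|_2^2}\ \text{ for }\|y\|_\infty\le1/K,\qquad \mathbb Ee^{Y_i/K}\le K. \tag{3}$$

Let $E$ be the set of horizontal and vertical edges $e=(i,j)$, each with a fixed orientation. Put $\nabla_ev=v_i-v_j$ and $\operatorname{div}f=\sum_ef_e(\mathbf 1_i-\mathbf 1_j)$. We say that *flows are available at cost $\kappa$* if $u=\operatorname{div}f$ can be realized for every $f\in[-1,1]^E$, with

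$$Z_i\le\frac\kappa2\sum_{e\ni i}f_e^2. \tag{4}$$

### B. Per-Block Potential Functions

Let $0\le\kappa\le K$ and $0<\varepsilon\le1/2$. Put

$$g(s)=\frac{s^2}{\kappa+|s|},\qquad L=\sqrt{\kappa/\varepsilon}+\log(1/\varepsilon),$$

with $0/0=0$. The constant $\eta$ below is small and $K_1$ is large.

**Algorithm 1 (Multiscale Potential Control).**

- **Step 1 [Blocks].** Let $N_0=\min(1/\varepsilon,(\kappa\varepsilon)^{-1/2})$ and $n_0=\min(n,\lceil\sqrt{N_0}\rceil)$. Partition the grid into rectangular blocks with sides in $[n_0,2n_0)$. No flow crosses between blocks.

- **Step 2 [Hierarchy].** Split each block $\Lambda$ recursively down to single cells, always halving the longer side as evenly as possible. For a rectangle $S$ with halves $S',S''$, let $\Delta_Sv$ be the mean of $v$ on $S'$ minus its mean on $S''$.

- **Step 3 [Potential].** Define $\psi_S$ by $\psi_S(0)=\psi_S'(0)=0$ and
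$$1/\psi_S''(s)=k_S(s):=\eta|S|^{-1/4}\big(\varepsilon+g(s/\sqrt{|S|})\big).$$
With $q_0=K_1L/\eta$ and $\bar v$ the mean of $v$ on $\Lambda$, set
$$\Psi(v)=q_0\sum_iv_i+\frac{\bar v^2}{2\eta\varepsilon}+\sum_S\psi_S(\Delta_Sv),\qquad V(Q)=\max_{v\in[0,1]^\Lambda}\{v\cdot Q-\Psi(v)\}.$$

- **Step 4 [Control].** In each cycle, compute the maximizer $v$ and use $f_e=\nabla_ev/(2(\kappa+|\nabla_ev|))$.

**Lemma 2 (Performance of Algorithm 1).** If flows are available at cost $\kappa$ on an $n\times n$ grid, the long-run mean backlog per queue is $O(L+1/(n^2\varepsilon))$.

*Proof:* See Appendix B.

**Remark 1 (Interpretation).** In the plane, a rectangle $S$ receives noise of order $\sqrt{|S|}$ and has about $\sqrt{|S|}$ edges across its middle. Large scales are therefore cheap to balance, and the sum over scales loses no logarithm. Each cycle requires one concave maximization per block, in $O(1/\varepsilon)$ variables, so the work is linear in $B$.

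### C. Linear Filtering for a Single Move

A single move need not generate all flows. A linear controller covers this case at the price of logarithms. Let $m$ be a fixed, finitely supported vector with zero sum and Fourier transform $\hat m$. Put $\rho(k)^2=|1-e^{\mathrm ik_1}|^2+|1-e^{\mathrm ik_2}|^2$.

**Lemma 3 (Spectral Bound).** Suppose $u=m*\varphi+\operatorname{div}f$ can be realized on the torus, with (4) and $\kappa\le K$, for all $f\in[-1,1]^E$ and either

(i) all $\varphi$ with $\|\varphi\|_\infty\le1$, in which case put $s=|\hat m|$; or

(ii) all $\varphi$ with $\|\nabla\varphi\|_\infty\le1$, in which case put $s=|\hat m|/\rho$ and $s(0)=0$.

For small $\varepsilon$, some policy has long-run mean backlog per queue $O(J\log^2(1/\varepsilon))$, where

$$J=\frac1B\sum_{k\in(2\pi/n)\mathbb Z_n^2}\frac1{s(k)+\sqrt\varepsilon\rho(k)+\varepsilon}.$$

*Proof:* See Appendix C.

## V. Application to Network MIMO Systems

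### A. Realizing the Controls

**Lemma 4 (Exchange and Retiling Cycles).**

(a) Assume (P). Let $T=1$, or let the geometry be balanced and $T\le c\delta^{-2}$. There is an *exchange cycle* with a fixed $T$-slow pattern sequence in which flows are available at cost $\kappa=T^{-1/2}$. Its unit is of order $\sqrt T$, and $\varepsilon\asymp\delta\sqrt T$.

(b) Under either constraint, each move $m$ has a *retiling cycle* of bounded length that uses only optimal shapes and $p^0$. It realizes $u=m*\varphi$ with $Z=0$ for all $\|\varphi\|_\infty\le1/2$. Its unit is 1, and $\varepsilon\asymp\delta$.

Both cycles satisfy (2) and (3). Within a cycle, the mean backlog of a queue exceeds its initial value by $O(1)$ units.

*Proof:* See Appendix D.

### B. Delay Laws

These lemmas give the following results, which are proved in Appendix E.

**Theorem 1 (Optimal Delay).** Under (P):

(a) $D_{\rm csi}\asymp1/\delta$ and $D_{\rm static}\gtrsim1/\delta$. In a balanced geometry, $D_{\rm static}\asymp1/\delta$.

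(b) $D_{\rm blind}\asymp\delta^{-1/2}+1/(B\delta)$.

(c) In a rigid geometry, $D_{\rm aware}\asymp\delta^{-1/2}+1/(B\delta)$.

(d) In a flexible geometry, $D_{\rm aware}\asymp\log(1/\delta)+1/(B\delta)$.

(e) If any nonzero move exists, then $D_{\rm aware}\lesssim\delta^{-1/2+c}$ for some $c>0$ and all $n\ge1/\delta$.

**Theorem 2 (Two-Timescale Control).** Under (P), in a balanced geometry, for $1\le T\le c\delta^{-2}$,

$$\delta^{-1/2}+\sqrt T+\frac1{B\delta}\ \lesssim\ D_T\ \lesssim\ \delta^{-1/2}+\sqrt T\log\frac1\delta+\frac1{B\delta}.$$

In the policy for the upper bound, the BSC acts on QSI once every $\Theta(T)$ slots. Between its instructions, each CM uses only the CSI of its own users.

**Theorem 3 (Average Power Constraints).** Under (A), $D_{\rm blind}\gtrsim\delta^{-1/2}$. In a rigid geometry, $D_{\rm aware}\gtrsim\delta^{-1/2}$. In a flexible geometry with $B\ge1/\delta$, $D_{\rm aware}\asymp\log(1/\delta)$.

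### C. Square and Hexagonal Layouts

**Theorem 4 (Concrete Geometries).** Let $\sigma(0)=1$ and $\sigma(r)=\tilde\sigma(r)/\bar P$ for $r>0$. Suppose $\tilde\sigma$ has finite range and is positive and strictly decreasing on $[1,3]$. For every $N_t$ and all sufficiently large $\bar P$, Assumption 3 holds under both constraints in the following cases.

| Layout | $N_B$ | Optimal shapes | Geometry | $D_{\rm aware}$ under (P), $n\ge1/\delta$ |
|---|---|---|---|---|
| either | 2 | pairs | balanced | $\Theta(\delta^{-1/2})$ |
| hexagonal | 3 | triangles | balanced | $\Theta(\delta^{-1/2})$ |
| square | 3 | L-trominoes | flexible | $\Theta(\log(1/\delta))$ |
| hexagonal | 4 | rhombi | has a nonzero move | $O(\log^4(1/\delta))$ |

*Proof:* See Appendix F.

## VI. Discussions

Changing the pattern connects the network, so that power control can pass service from cell to cell. A shift of size $f$ loses throughput of order $f^2$. Only $f\approx\sqrt\delta$ is affordable, which gives the square-root law.

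Retiling shifts service with no loss, because it only changes which users occupy the better positions in optimal clusters. This is why queue-aware clustering can beat the square-root law although every rate function is strictly concave.

In a large balanced network, Theorem 2 shows that changing the pattern every $1/(\delta\log^2(1/\delta))$ slots keeps the optimal order. A period much longer than $1/\delta$ loses it.

The model differs from [1] in having a homogeneous layout, one MS per cell, infinite buffers, known statistics, and the interference budget (1) in place of an interference game. The lossless moves rely on exact ties between tilings, which homogeneity and (1) provide. We do not determine the exact order for geometries that are neither rigid nor flexible.

## VII. Summary

Dynamic clustering and queue awareness each change the order of the optimal delay in a large network MIMO system. Under per-slot power constraints, the first lowers it from at least $1/\delta$ to $\delta^{-1/2}$. The second leaves the order unchanged in rigid geometries and lowers it to $\log(1/\delta)$ in flexible ones. Sums of per-block potentials attain these orders with work linear in the number of cells.

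## Appendix A: Proof of Lemma 1

*Curvature.* Fix a cluster, its channels, a feasible $p$ and numbers $x_i>-1$. Put $y_i=e^{R_i-R_i^0}$. First-order optimality of $p^0$ in the direction $p-p^0$ gives $\sum_i(y_i-1)\le\gamma\sum_b(P_b-P_b^0)$. Hence

$$\sum_i(1+x_i)(R_i-R_i^0)-\gamma\sum_b(P_b-P_b^0)\le\sum_i\big[(1+x_i)\log y_i-y_i+1\big]\le\sum_ix_i^2 .$$

The last step holds because each bracket is largest at $y_i=1+x_i$.

Let $\mathcal G_s$ be generated by all arrivals, past and future, the seed, and the channels before slot $s$. It determines $C(s)$ and is independent of the channels in slot $s$. So, for any such $x$ that is a function of the arrivals,

$$\mathbb E\Big[(\mathbf 1+x)\cdot R(s)-\gamma\sum_b(P_b(s)-\bar P)\,\Big|\,\mathcal G_s\Big]\le\sum_{\omega\in C(s)}(\Phi_\omega+x\cdot\mu^\omega)+\|x\|_2^2. \tag{5}$$

*Window inequality.* Assume $D<\infty$. The mean backlog grows by at most $\lambda$ per queue per slot, so $\sum_i\mathbb EQ_i(t)=o(t)$.

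Let $\bar A$ be the vector of arrivals in $[t,t+\tau)$. Let $x$ be a translation-equivariant function of $\bar A$ with $|x_i|\le1/2$ and $x_i\le x_+$, where $x_+\ge0$. Suppose the right side of (5) has mean at most $(\lambda^*+\beta)B$ throughout every such window.

Take the inner product of $Q(t+\tau)-Q(t)\ge\bar A-\sum_sR(s)$ with $\mathbf 1+x$, take expectations, and average over $t$. The unweighted backlog telescopes. The excess power has nonpositive limit superior, and $x$ is independent of $Q(t)$. We obtain

$$(x_++\mathbb Ex_0^-)\,\lambda D\ \ge\ \mathbb E[x_0\bar A_0]-\tau(\delta+\beta). \tag{6}$$

*Part (a).* Let $\mu_{\min}$ be the least $\mu^\omega_i$ over shapes $\omega$ and $i\in\omega$. It is positive. Under (P) this follows from the event $\mathcal E_\omega$ in Appendix D. Under (A) it follows from

$$p_i^0=\big(1/(\gamma\|\mathbf w_i\|^2)-1-I_i\big)^+. \tag{7}$$

Take $x_i=-\theta\mathbf 1\{\bar A_i=0\}$ with $\theta=\min(1,\mu_{\min})/2$, and put $p=e^{-\lambda\tau}$. We may use $x_+=0$ and $\beta=-\theta p\mu_{\min}/2$. Then (6) gives $\lambda D\ge\tau(\mu_{\min}/2-\delta/(\theta p))$. The choice $\tau=\lfloor\log(1/\delta)/(2\lambda)\rfloor$ makes $p\ge\sqrt\delta$ and proves (a).

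*Part (b).* Let $\zeta_i$ be $\operatorname{sign}(\bar A_i-\lambda\tau)$ minus its mean. Fix an optimal cluster $\omega_0\ni0$ and put

$$x_i=\sqrt\delta\sum_{z\in\omega_0}\zeta_{i+z},\qquad x_i'=\sqrt\delta\sum_{z\in\omega_0}\mu_z^{\omega_0}\zeta_{i+z}.$$

Both vectors have mean zero and entries $O(\sqrt\delta)$. Also $\mathbb E[x_0\bar A_0]=\sqrt\delta\,\mathbb E|\bar A_0-\lambda\tau|\gtrsim\sqrt{\delta\tau}$.

For a queue-blind policy, $C(s)$ is independent of $x$, so $\beta=K\delta$ is valid.

In a rigid geometry, every optimal $\omega$ satisfies

$$x\cdot\mu^\omega=\sqrt\delta\,\zeta\cdot(\mathbf 1_{\omega_0}*\mu^\omega)=\sqrt\delta\,\zeta\cdot(\mu^{\omega_0}*\mathbf 1_\omega)=\sum_{i\in\omega}x_i'.$$

Every other cluster has $\Phi_\omega\le\lambda^*|\omega|-c$. For small $\delta$, therefore, $\Phi_\omega+x\cdot\mu^\omega\le\lambda^*|\omega|+\sum_{i\in\omega}x'_i$ for all clusters. Summed over a pattern, this bound does not depend on the pattern. So $\beta=K\delta$ is valid for every policy.

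In both cases (6) gives $KD\ge c\sqrt\tau-K\sqrt\delta\,\tau$. Take $\tau$ to be a small multiple of $1/\delta$.

*Part (c).* Suppose a set $S$ is determined before the arrivals in the window, and is a union of clusters throughout it. Given $\mathcal G_t$, its mean service is at most $\lambda^*\tau|S|$. By Jensen's inequality, its mean backlog at time $t+\tau$ is at least

$$\mathbb E\Big(\sum_{i\in S}\bar A_i-\lambda^*\tau|S|\Big)^+\ge c\sqrt{\tau|S|}-\delta\tau|S|. \tag{8}$$

Take $S=\mathcal B$, with $\tau B$ a small multiple of $\delta^{-2}$. This gives $D\gtrsim1/(B\delta)$. If $B$ is too large to allow $\tau\ge1$, the claim follows from (a).

For a $T$-slow policy, apply (8) to each cluster with $\tau=\lfloor c\min(T,\delta^{-2})\rfloor$. At least half of all windows contain no pattern change. If $\tau=0$, use (a). Static policies are the case $T=\infty$.

For a CSI-only policy, independence gives $\mathbb EQ_i(t+\tau)\ge\mathbb E(\bar A_0-r_i)^+$, where $r_i$ is the mean service of user $i$ in the window. The average of the $r_i$ is at most $\lambda^*\tau$. By convexity, the bound (8) with $|S|=1$ holds on average over users, and $D\gtrsim1/\delta$. ∎

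## Appendix B: Proof of Lemma 2

Fix a block $\Lambda$ with $N$ cells. Step 1 ensures

$$\varepsilon N(1+\kappa\sqrt N)\lesssim1,\qquad \frac1{N\varepsilon}\lesssim L+\frac1{n^2\varepsilon}. \tag{9}$$

Implied constants do not depend on $\eta$ until it is fixed.

*Geometry.* Every rectangle in the hierarchy has aspect ratio at most 3, and each half holds between $1/3$ and $2/3$ of its parent. Hence $\sum_{S\ni i}|S|^{-1/4}\lesssim1$ for each cell $i$.

The function $g$ is even, convex and 1-Lipschitz, and $g(as)\ge a^2g(s)$ for $a\in[0,1]$. Put $G_S=\sum_{e\subset S}g(\nabla_ev)$ and $G=G_\Lambda$. Averaging over the lines that cross the cut of $S$ gives $|\Delta_Sv|\lesssim|S|^{-1/2}\sum_{e\subset S}|\nabla_ev|$. Jensen's inequality then gives

$$|S|\,g\big(\Delta_Sv/\sqrt{|S|}\big)\lesssim G_S. \tag{10}$$

*Size of the potential.* Since $g(r)\ge\frac12\min(r,r^2/\kappa)$ for $r>0$, we have for $|s|\le1$

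$$|\psi_S'(s)|\le\frac{|S|^{3/4}}\eta\int_0^1\frac{dr}{\varepsilon+g(r)}\lesssim\frac{|S|^{3/4}L}\eta .$$

The coefficients of $\Delta_S$ are at most $3/|S|$ in size. So each partial derivative of $\sum_S\psi_S(\Delta_Sv)$ is $O(L/\eta)$ on the cube, and is at most $q_0/2$ in size for large $K_1$. With $V_0=2q_0N+1/(\eta\varepsilon)$, it follows that on the cube

$$\partial_i\Psi\ge q_0/2,\qquad 0\le\Psi\le V_0,\qquad\sum_i\partial_i\Psi\le V_0 .$$

The function $V$ is nonnegative, increasing and 1-Lipschitz in $\ell^1$. For $Q\ge0$ it satisfies $V(Q)\le\sum_iQ_i\le V(Q)+V_0$.

Let $v$ be the maximizer at $Q$. If every $v_i<1$, then $Q_i\le\partial_i\Psi(v)$ for all $i$. Thus

$$V(Q)>V_0\quad\text{implies}\quad\max_iv_i=1. \tag{11}$$

*One cycle.* Let $X_i=\max(Q_i,q_0/2)$. If $Q_i<q_0/2$ then $v_i=0$, and raising $Q_i$ to $q_0/2$ preserves the optimality conditions. So $v$ is also the maximizer at $X$, and $V(X)=V(Q)$.

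Put $y=\xi-\varepsilon\mathbf 1-\operatorname{div}f$ and $W=\sum_i(Y_i-q_0/2)^+$. By (2),

$$V(Q')\le V(X+y)+\sum_iZ_i+W .$$

Let $D_\Psi(v',v)=\Psi(v')-\Psi(v)-\sum_i\partial_i\Psi(v)(v'_i-v_i)$. Optimality of $v$ gives

$$V(X+y)\le V(X)+v\cdot y+\mathcal R,\qquad \mathcal R=\max_{v'}\{(v'-v)\cdot y-D_\Psi(v',v)\}\ge0 .$$

Step 4 gives $v\cdot\operatorname{div}f=G/2$ and $\sum_iZ_i\le G/4$. Therefore

$$V(Q')\le V(Q)+\Xi,\qquad \Xi=v\cdot\xi-\varepsilon\sum_iv_i-\frac G4+\mathcal R+W. \tag{12}$$

*The remainder.* For any vector $a$, the Haar expansion reads

$$a\cdot y=\bar a\sum_iy_i+\sum_S(\Delta_Sa)\,\zeta_S,\qquad \zeta_S=\frac{|S'||S''|}{|S|}\Delta_Sy .$$

The divergence $D_\Psi$ separates in the same coordinates. The mean coordinate contributes at most $\frac{\eta\varepsilon}2(\sum_iy_i)^2$ to $\mathcal R$. By (3) and (9), this has $L^2$ norm $O(\eta\varepsilon N)$.

For the coordinate $S$, let $s(r)$ solve $\psi_S'(s(r))=\psi_S'(\Delta_Sv)+r$, so that $s'(r)=k_S(s(r))$. The contribution of $S$ is at most $\int_0^{\zeta_S}(\zeta_S-r)k_S(s(r))\,dr$. Since $k_S$ is $\eta|S|^{-3/4}$-Lipschitz, so is $r\mapsto\log k_S(s(r))$. The contribution is therefore at most

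$$\tfrac12k_S(\Delta_Sv)\,\zeta_S^2\exp\big(\eta|\zeta_S|/\sqrt{|S|}\big). \tag{13}$$

The constant vector does not affect $\zeta_S$. The flow contributes $O(\sqrt{|S|})$ to it, because only the boundary edges of $S'$ and $S''$ count. By (3), $\zeta_S/\sqrt{|S|}$ has uniform exponential tails. For small $\eta$, (10) shows that (13) has $L^2$ norm at most

$$K|S|\,k_S(\Delta_Sv)\lesssim\eta|S|^{-1/4}(\varepsilon|S|+G_S).$$

These bounds sum over $S$ to $O(\eta(\varepsilon N+G))$. By (3), $\|W\|_{L^2}\lesssim Ne^{-cq_0}\le\eta\varepsilon N$ for large $K_1$. Hence

$$\|\mathcal R+W\|_{L^2}\lesssim\eta(\varepsilon N+G). \tag{14}$$

*Negative drift.* Suppose $\max_iv_i=1$. Either $\sum_iv_i\ge N/2$, or $v$ falls by at least $1/2$ along a path of some length $j\lesssim\sqrt N$. In the second case, convexity and (9) give

$$G\ge j\,g\Big(\frac1{2j}\Big)=\frac1{4\kappa j+2}\gtrsim\varepsilon N .$$

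In both cases $\varepsilon\sum_iv_i+G/4\gtrsim\varepsilon N+G$. Now fix $\eta$ small. From (11), (12), (14), $\varepsilon N\lesssim1$ and $G\le2N$, we get

$$\mathbb E\Xi\le-c(\varepsilon N+G)+K\varepsilon N\,\mathbf 1\{V\le V_0\},\qquad \mathbb E\Xi^2\le KN(1+G).$$

Let $U=(V+K_2N)^2$, with $K_2$ large enough to absorb the term $KNG$. Then

$$\mathbb EU(Q')-U(Q)\le-2c\varepsilon NV(Q)+K\varepsilon N(V_0+N)+KN .$$

Summing over cycles bounds the long-run mean of $V$, and so of $\sum_iQ_i$, by $O(NL+1/\varepsilon)$. Divide by $N$ and use (9). ∎

## Appendix C: Proof of Lemma 3

*The controller.* Note that $1\lesssim J\le1/\varepsilon$. Let $\Gamma=K_3J\log^2(1/\varepsilon)$ with $K_3$ large, and let $a=(s+\sqrt\varepsilon\rho+\varepsilon)/\Gamma\le1$. Divide time into epochs of $\tau=\lceil\varepsilon^{-4}\rceil$ cycles. In each epoch start from $x=0$ and update $\hat x'=(1-a)\hat x+\hat\xi$, using the observed noise.

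Define $\hat\varphi=s\hat x/(\Gamma\hat m)$. Let $f$ be the gradient of the field with transform $\sqrt\varepsilon\hat x/(\Gamma\rho)$. Both quotients are set to zero where the denominator vanishes. Then

$$x'=x+\xi-m*\varphi-\operatorname{div}f-\varepsilon x/\Gamma. \tag{15}$$

Before use, $f$ is clipped to $[-1,1]$. In case (i), so is $\varphi$. In case (ii), $\varphi(z)$ is replaced by $\min_{z'}\{\varphi(z')+d(z,z')\}$, where $d$ is the grid distance.

*Tail bounds.* Apply a Fourier multiplier $\hat b$ to $x/\Gamma$. Any coordinate of the result is $\sum_ry_r\cdot\xi(r)$, with deterministic $y_r$ and

$$\varsigma^2:=\sum_r\|y_r\|_2^2\le\frac1{\Gamma^2B}\sum_k\frac{|\hat b(k)|^2}{a(k)} .$$

Iterating (3) shows that its absolute value exceeds $\theta$ with probability at most $Ke^{-c\theta/\varsigma}$. If $|\hat b|\le1$, then $\varsigma^2\le J/\Gamma$. For fixed $\theta$ and large $K_3$, the probability is then at most $\varepsilon^{100}$. This covers $x_i/\Gamma$, $f_e/\sqrt\varepsilon$ and, in case (i), $\varphi(z)$.

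In case (ii), the quantity $(\varphi(z)-\varphi(z'))/d$, with $d=d(z,z')$, has $|\hat b|^2\le\min(1,2/(d\rho))$ and $\hat b(0)=0$. Since $B^{-1}\sum_{k\ne0}1/\rho(k)\lesssim1$, we get $\varsigma^2\lesssim(J/\Gamma)\min(1,1/(d\varepsilon))$. So this quantity exceeds 1 with probability at most $\varepsilon^{100\max(1,\sqrt{d\varepsilon})}$. Summing over $z'$, the value $\varphi(z)$ is altered with probability $O(\varepsilon^{98})$.

*Drift.* Fix a queue $i$. Call the epoch *good* if, throughout it, no control affecting $i$ is altered, $|x_i|\le\Gamma/4$, $Z_i\le\varepsilon/4$ and $Y_i\le\Gamma$. Given the past, the epoch is bad with probability at most $\varepsilon^{80}$.

In a good epoch, (2) and (15) give

$$Q_i'-x_i'\le\max(Q_i-x_i,2\Gamma)-\varepsilon/2 .$$

Let $q$ be the backlog at the start of the epoch. Since $\varepsilon\tau\ge4\Gamma$ for small $\varepsilon$, the backlog stays below $q+3\Gamma$ and ends below $\max(q-\Gamma,3\Gamma)$.

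In a bad epoch the backlog grows by at most the arrivals, whose $L^4$ norm is $O(\tau)$. Restricted to the bad event, this growth has first and second moments at most 1. The final backlog $q'$ therefore satisfies

$$\mathbb Eq'^2-q^2\le-\tfrac12q\min(q,\Gamma)+9\Gamma^2+2q+1\le-\tfrac14\Gamma q+K\Gamma^2 .$$

Summing over epochs gives mean backlog $O(\Gamma)$. ∎

## Appendix D: Proof of Lemma 4

*Exchange within a cluster.* Put $\alpha_{i,b}=\|\mathbf w_{i,b}\|^2(1+I_i)$ and fix $b_0\in\omega$. Let $\mathcal E_\omega$ be the event that

$$\alpha_{i,b}\le\alpha_{i,b_0}\le\bar P/(2|\omega|)\quad\text{for all }i,b\in\omega .$$

It has probability $\pi_\omega>0$. Indeed, $\mathbf H_\omega$ has a positive density and is independent of the $I_i$. Pseudo-inversion is a homeomorphism on full-rank matrices, and the strict inequalities define a nonempty open set of precoders.

On $\mathcal E_\omega$, the power constraint of $b_0$ implies all the others. So $p^0$ is water-filling, with

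$$e^{R_i^0}=\nu/\alpha_{i,b_0}\ge2,\qquad\nu=\Big(\bar P+\sum_i\alpha_{i,b_0}\Big)\Big/|\omega| .$$

Let $\pi=\min_\omega\pi_\omega$, and let $d$ satisfy $\sum_id_i=0$ and $|d_i|\le\pi/2$. On $\mathcal E_\omega$, give user $i$ the water level $\nu(1+d_i/\pi_\omega)$. Elsewhere use $p^0$. The powers stay nonnegative and $P_{b_0}$ is unchanged, so this is feasible. The mean rate of user $i$ changes by

$$\pi_\omega\log(1+d_i/\pi_\omega)\in[d_i-d_i^2/\pi,\ d_i]. \tag{16}$$

*Part (a).* Run through the $M^2$ translates of each lattice rotation of the tiling in Assumption 3, holding each for a frame of $T$ slots. Under $p^0$, each user receives mean rate $\lambda^*$ over the cycle.

Every edge $e=(i,j)$ lies inside a cluster in some frame. In one such frame, add $\frac{\pi}{8\sqrt T}f_e(\mathbf 1_i-\mathbf 1_j)$ to $d$. In the unit $\pi\sqrt T/8$, (16) gives $u=\operatorname{div}f$ and (4) with $\kappa=T^{-1/2}$.

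*Part (b).* Let $F$ be the brick of $m$. Use one slot for each of the $|F|$ translates of its lattice partition. Each translate $F+z$ then occurs exactly once. Tile it in the first way with probability $\frac12+\varphi(z)$ and in the second way otherwise, independently. Each user occupies each position of $F$ once, so the mean service vector is $|F|\lambda^*\mathbf 1+m*\varphi$.

*Conditions (2) and (3).* Iterating the queue recursion over a cycle gives, before normalization,

$$Q'=\max(Q,Y)+\sum_r(A(r)-R(r)),\qquad Y_i=\max_s\Big\{\sum_{r\le s}R_i(r)-\sum_{r<s}A_i(r)\Big\}.$$

This is (2), with $\xi$ the centred sum.

Zero-forcing gives $\|\mathbf w_i\|^{-2}\le\sum_{b\in\omega}\|\mathbf h_{i,b}\|^2$. Our allocations have $\|\mathbf w_i\|^2p_i\le K$, so $\mathbb Ee^{R_i}\le K$. Given the control, the contributions of different slots and of different clusters or bricks are independent. Each involves boundedly many users, and each user appears in $O(T)$ of them. Multiplying their moment generating functions gives the first bound in (3).

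The partial sums in $Y_i$ have mean $O(\sqrt T)$. This is clear for cycles of bounded length. In the balanced case it follows from $|d_i|\lesssim T^{-1/2}$ and $\delta T\lesssim\sqrt T$. Doob's exponential maximal inequality now gives the second bound in (3), and also the bound on backlog within a cycle. ∎

## Appendix E: Proof of Theorems 1–3

All lower bounds are in Lemma 1.

*Theorem 1(a).* Use the exchange cycle with $f=0$ or, in the balanced case, one fixed optimal tiling. Squaring (2) gives $\mathbb EQ_i'^2\le Q_i^2-2\varepsilon Q_i+K$, so $D\lesssim1/\delta$.

*Theorems 1(b), 1(c) and 2.* Apply Lemma 2 to the exchange cycle, whose patterns are queue-blind. This gives

$$D\lesssim\sqrt T\Big((\delta T)^{-1/2}+\log\frac1\delta+\frac1{B\delta\sqrt T}\Big).$$

For Theorem 1, take $T=1$.

*Theorems 1(d) and 3.* Concatenate the retiling cycles of the finitely many moves in Definition 3. Regard each coset of $\ell\mathbb Z^2$ as a grid of side $n/\ell$. For a small constant $\theta$, the control $\theta\operatorname{div}f$ can be realized on all these grids at once, with $Z=0$. This is because each translate of a move is needed by boundedly many edges. Apply Lemma 2 to each coset, with unit $\theta$ and $\kappa=0$.

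Under (A), the total mean power is $B\bar P$ in every slot. Translating the whole scheme by a uniform random vector, drawn at time zero, gives each BS mean power $\bar P$.

*Theorem 1(e).* Concatenate a retiling cycle with an exchange cycle and use Lemma 3(i), rescaling $m$ by a constant. The denominator in $J$ is Lipschitz in $k$ and at least $\varepsilon\asymp\delta$. For $n\ge1/\delta$ the sum is therefore comparable to the corresponding integral, and

$$J\lesssim\delta^{-(1-\theta)/2}\int|\hat m|^{-\theta}\rho^{\theta-1}\,dk\qquad(0<\theta<1).$$

Sufficiently small negative powers of a nonzero trigonometric polynomial are integrable, and so is $\rho^{-3/2}$. By Hölder's inequality the integral is finite for small $\theta$. Hence $D\lesssim\delta^{-(1-\theta)/2}\log^2(1/\delta)$. ∎

## Appendix F: Proof of Theorem 4

### 1) Optimal shapes

The law of $I_i$ does not depend on $\bar P$. We claim that, as $\bar P\to\infty$,

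$$\mu_i^\omega=\log\bar P+\mathbb E\log\|\mathbf h_{i,i}\|^2-\mathbb E\log(1+I_i)+o(1). \tag{17}$$

Under (P), $p_i\le\bar P(\sum_{b\in\omega}\|\mathbf h_{i,b}\|)^2$. Monotone convergence gives the upper bound in (17) for each $i$.

Outside an event of probability $O(\bar P^{-1/4})$, the direct channels in $\omega$ have norm at least $\bar P^{-1/8}$ and the cross channels have norm at most $\bar P^{-1/4}$. Then

$$\mathbf H_\omega=\operatorname{diag}(\|\mathbf h_{i,i}\|)\,\big(\mathbf U+O(\bar P^{-1/8})\big),$$

where row $i$ of $\mathbf U$ is a unit vector supported at BS $i$. So $p_i=(1-O(\bar P^{-1/8}))\bar P\|\mathbf h_{i,i}\|^2$ is feasible. Rates are nonnegative on the exceptional event. This gives the matching lower bound for $\sum_i\mu_i^\omega$, and (17) follows.

Under (A), put $\gamma=\theta/\bar P$. By (7) and the same estimates, the mean power per BS of every shape is $(1+o(1))\bar P/\theta$, uniformly for $\theta\in[1/2,2]$. By continuity, some $\theta=1+o(1)$ makes it exactly $\bar P$ for the shape listed in the theorem, and so for its rotations. Then (7) gives (17), and the power term in each $\Phi_\omega$ is $o(1)$.

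Now list the distances from $i$ to the other cells of $\omega$. The term $\mathbb E\log(1+I_i)$ strictly decreases when an entry is added or made smaller. Thus pairs are optimal for $N_B=2$, and triangles are optimal for hexagonal $N_B=3$. Both are balanced by symmetry.

For square $N_B=3$, the L has lists $(1,1),(1,\sqrt2),(1,\sqrt2)$, and the straight triple has $(1,1),(1,2),(1,2)$. So only the L's are optimal, and the corner has a larger mean rate than the two ends.

For hexagonal $N_B=4$, the rhombus has two lists $(1,1,1)$ and two lists $(1,1,\sqrt3)$. Any other shape has at most one list $(1,1,1)$, and its remaining lists are no better than $(1,1,\sqrt3)$. So only the rhombi are optimal.

All these shapes tile the plane periodically.

### 2) L-trominoes are flexible

Up to a nonzero factor, a move is the difference between the indicators of the corner cells of two tilings. By linear duality, it suffices to show that any $w:\mathbb Z^2\to\mathbb R$ annihilating all translates of moves is 2-periodic in both coordinates. Then Definition 3 holds with $\ell=2$.

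First, every 2-periodic function annihilates every move. An L covers three of the four classes modulo 2 and misses the class opposite its corner. So the number of corners in each class is determined by the region being tiled.

The two tilings of a $3\times2$ rectangle show that $w(i+2,j)-w(i,j)$ does not depend on $j$. The rotated rectangle gives the transposed statement. After subtracting a 2-periodic function, we may write $w(i,j)=F_1(i)+F_2(j)$.

Consider the following tilings, in which equal letters mark one tile.

```
A A B B C C        A A B B C C D E E
A D B E E C        A F B G G C D D E
F D D G E H        F F H H G I I J J
F F G G H H        K L L H M I N J O
                   K K L M M N N O O
```

The left tiling has corner counts $(2,1,1,1,1,2)$ by column and $(3,1,1,3)$ by row. A tiling of the same rectangle by four horizontal $3\times2$ pieces has counts $(2,0,2,2,0,2)$ and $(2,2,2,2)$. With $\mathcal DF(i)=F(i)-F(i+1)-F(i+2)+F(i+3)$, this move gives

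$$\mathcal DF_1(i)+\mathcal DF_2(j)=0\quad\text{for all }i,j .$$

Both terms are therefore constant. The kernel of $\mathcal D$ is spanned by $1$, $i$ and $(-1)^i$, and $\mathcal D(i^2)=4$. After subtracting another 2-periodic function, $w$ is a polynomial of degree at most two.

In the right tiling, the corner positions, measured from the centre as (column, row), sum to $(1,-1)$. Comparing this tiling with its half-turn gives $\partial_1w-\partial_2w=0$ at every lattice point. Rotating both tilings by a quarter-turn gives $\partial_1w+\partial_2w=0$. Hence the polynomial is constant, and the geometry is flexible.

### 3) Rhombi

Let $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(-1,-1)$. Write vectors as Laurent polynomials, with $X_j$ the shift by $e_j$, so that $X_1X_2X_3=1$. The rhombus $(1+X_j)(1+X_k)$ has mean rate vector

$$\lambda^*(1+X_j)(1+X_k)+\beta(1-X_j)(1-X_k),\qquad\beta>0 .$$

Join each $z\in2\mathbb Z^2$ to $z+2e_j$, for $j=1,2,3$, by a directed edge. This triangulates the plane into directed 3-cycles. Deleting an edge leaves a lozenge. If all cell centres are shifted slightly in the direction $2e_1+e_2$, the cells inside a lozenge form a rhombus.

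The three edges entering the origin give the rhombi

$$(1+X_1)(1+X_2),\qquad X_2X_3(1+X_2)(1+X_3),\qquad X_3(1+X_3)(1+X_1).$$

The three edges leaving it give their multiples by $X_3^2$, $X_1^2$ and $X_2^2$, respectively. Both triples tile the same 12-cell hexagon, which is a brick. The second tiling minus the first gives the move

$$m=-2\beta(1-X_1)(1-X_2)(1-X_3)(1+X_3+X_2X_3).$$

We now verify case (ii) of Lemma 3. Let $\|\nabla\varphi\|_\infty\le1$. For $z\in2\mathbb Z^2$, let $\chi(z)$ be the integer in $(\varphi(z)/5-3,\ \varphi(z)/5]$ that is congruent to $(z_1+z_2)/2$ modulo 3. Along a directed edge, the increment of $\chi$ lies in $(-4,4)$ and is congruent to 1, so it is $1$ or $-2$. Each triangle then has exactly one edge with increment $-2$. Deleting these edges gives a lozenge tiling, and hence a pattern of rhombi.

The indicator that an edge is deleted equals $(1-\text{increment})/3$. So the mean rate vector is affine in $\chi$, with linear part $\frac13\sum_z\chi(z)m(\cdot-z)$. Use this construction, translated, in four slots, one for each coset of $2\mathbb Z^2$. The constant parts add up to a translation-invariant vector, so the total mean service is $4\lambda^*\mathbf 1+\frac13m*\chi$.

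Two retiling cycles add $\frac13m*(\varphi/5-\chi)$, since the coefficients $\frac13(\varphi/5-\chi)$ lie in $[0,1]$. This realizes $u=m*\varphi/15$ without loss, and (2) and (3) hold as in Appendix D. Append an exchange cycle and apply Lemma 3(ii).

It remains to bound $J$. The function $s=|\hat m|/\rho$ is Lipschitz, so for $n\ge1/\delta$ we may again replace the sum by an integral. On the unit torus, $1+X_3+X_2X_3$ vanishes only at the two points where all $X_j$ equal the same primitive cube root of unity. Near each, $s$ is comparable to the distance from that point, so $1/s$ is integrable there.

Elsewhere, $\max_j|1-X_j|\asymp\rho$, so $s\gtrsim\min_{j\ne k}|1-X_j||1-X_k|$. Any two of the $X_j$ are coordinates on the torus. Hence

$$J\lesssim1+\int_{[-\pi,\pi]^2}\frac{dk}{|k_1k_2|+\delta}\lesssim\log^2\frac1\delta ,$$

and $D_{\rm aware}\lesssim\log^4(1/\delta)$. The other entries in the last column follow from Theorem 1. ∎
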